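# Worst-Case Performance of the Oracle Receiver Over All Supports Under Bernoulli Random Projection

Claude

*Autonomous unpublished manuscript*

***Abstract*—A sensing matrix is drawn once and then used for signals with many different supports. We determine the mean square error of the oracle receiver on the worst support of size $K$, for an $M\times N$ Bernoulli matrix with $M=\gamma K$. The noise gain is asymptotically $1/(\gamma-1)$ plus an explicit constant times $(N^2/K^{\gamma+1})^{1/(\gamma-1)}$. The formula holds until $N$ is within a factor $K^{o(1)}$ of the point where some $K$ columns become dependent. For $N=K^\alpha$, every support performs like a typical one when $\gamma>2\alpha-1$, and the worst gain diverges when $\gamma<2\alpha-1$. The restricted isometry property fails throughout this regime. We also obtain the exact asymptotics of the least singular value over all supports.**

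***Index Terms*—Sparse signal reconstruction, oracle receiver, Bernoulli random matrices, worst-case mean square error, sparse singular values**

## I. Introduction

The oracle receiver applies least squares on the true support of a sparse signal. It is a standard benchmark in compressed sensing [1], [2]. Coluccia et al. [3] computed its average error for Gaussian sensing matrices. Song, Chen and Gu [4] bounded the error for Bernoulli matrices in the perturbed model

$$\mathbf y=(\mathbf A+\mathbf E)\mathbf x+\mathbf n. \tag{1}$$

Both works fix the support before the matrix is drawn, so the signal length $N$ does not enter their formulas.

We ask for which $N$ a single Bernoulli matrix delivers this performance on all $\binom NK$ supports at once, and what happens for larger $N$. Uniform bounds for the oracle are usually derived from the restricted isometry property (RIP) [2], which requires $M\gtrsim K\log(N/K)$ [5]. For $M$ proportional to $K$, Ferber et al. [6] determined when every $K$ columns are linearly independent. Independence makes the error finite but does not determine its size. We find the worst-case error in this regime, including its leading constant.

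### A. Notations

Subscripts $\Omega,S$ select columns of a matrix or entries of a vector. The Euclidean norm is $\|\cdot\|$, and $s_1\ge\dots\ge s_K$ are the singular values of an $M\times K$ matrix. All limits are as $K\to\infty$, with $\gamma=M/K$ in a fixed compact subset of $(1,\infty)$. The constants $c,C>0$ may depend on that subset. "With high probability" means with probability tending to one.

### B. Problem setup

The entries of $\mathbf A\in\mathbb R^{M\times N}$ are independent and uniform on $\{\pm\sigma_A\}$. Those of $\mathbf E$ and $\mathbf n$ are independent centered Gaussians with variances $\sigma_E^2$ and $\sigma_n^2$. The signal is supported on $\Omega$, with $|\Omega|=K$ and $p_x=\mathbb E\|\mathbf x\|^2$. The oracle returns $\widehat{\mathbf x}_\Omega=\mathbf A_\Omega^\dagger\mathbf y$.

Following [4], put $\eta=\sigma_A^2/\sigma_E^2$ and $\mathrm{MSNR}=\sigma_A^2p_x/\sigma_n^2$. The vector $\mathbf{Ex}+\mathbf n$ has covariance $(\sigma_E^2p_x+\sigma_n^2)\mathbf I$. For a given $\mathbf A$, the normalized mean square error is therefore

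$$\mathrm{mse}_0(\Omega)=T(\Omega)\Big(\frac1\eta+\frac1{\mathrm{MSNR}}\Big),\qquad T(\Omega)=\sigma_A^2\operatorname{tr}(\mathbf A_\Omega^{\mathsf T}\mathbf A_\Omega)^{-1}. \tag{2}$$

We call $T(\Omega)$ the noise gain, and set it to $\infty$ if $\mathbf A_\Omega$ is rank deficient. From now on $\sigma_A=1$.

## II. Main Result

Let $s_*=\min_{|\Omega|=K}s_K(\mathbf A_\Omega)$, and define

$$\Delta=\frac1{(\gamma-1)^2}\left(\frac{e^{\gamma+1}\gamma^\gamma N^2}{K^{\gamma+1}}\right)^{1/(\gamma-1)}. \tag{3}$$

**Proposition 1** (Worst-case noise gain)**.** *Suppose that*

$$K\le N\le K^{1+\gamma/2}(\log K)^{-8\gamma}. \tag{4}$$

*With high probability, $\min_\Omega T(\Omega)=1/(\gamma-1)+o(1)$ and*

$$\max_\Omega T(\Omega)=(1+o(1))\Big(\frac1{\gamma-1}+\Delta\Big). \tag{5}$$

*If also $N/K\to\infty$, then with high probability*

$$s_*^2=(1+o(1))/\Delta \tag{6}$$

*and, uniformly in $\Omega$,*

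$$T(\Omega)=\frac1{\gamma-1}+s_K(\mathbf A_\Omega)^{-2}+o(1+\Delta). \tag{7}$$

**Remark 1.** The maximum in (5) can only grow when columns are added. Hence all supports have gain $1/(\gamma-1)+o(1)$ with high probability if and only if $N=o(K^{(\gamma+1)/2})$. By (7), the excess error on the worst support lies, to leading order, along a single direction.

**Remark 2.** The exponent in (4) is optimal. Ferber et al. [6] proved that, for fixed $\gamma$, some $K$ columns are dependent with high probability once $N\ge K^{1+\gamma/2+o(1)}$.

**Corollary 1.** *Fix $\alpha,\gamma>1$ and let $N=\lfloor K^\alpha\rfloor$. With high probability, the worst noise gain*

1. *tends to $1/(\gamma-1)$ if $\gamma>2\alpha-1$;*
2. *has order $K^{(2\alpha-1-\gamma)/(\gamma-1)}$ if $2\alpha-2<\gamma\le2\alpha-1$;*
3. *is infinite if $\gamma<2\alpha-2$.*

The first two cases follow from (5), and the third is the result of [6]. Thus, for $\alpha>3/2$, uniform stability costs $(1+o(1))K$ more measurements than uniform invertibility.

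## III. Theoretical Analysis

Write $m=M-K$, $L=N/K$ and $\ell=\log K$. Passing to subsequences, we assume that $\gamma$ converges. Until the end of Section III-D we also assume that $L\to\infty$.

Define $\varepsilon_*$ by $m\varepsilon_*^2=1/\Delta$. Then $\varepsilon_*\asymp L^{-1/(\gamma-1)}$, so $K^{-C}\le\varepsilon_*=o(1)$. Stirling's formula gives

$$\binom NK\binom MK^{1/2}e^{m/2}\varepsilon_*^m=e^{o(K)}. \tag{8}$$

We locate $s_*$ through the first two moments of the weighted volume of sparse vectors that $\mathbf A$ nearly annihilates. All $o(\cdot)$ terms are uniform in the vectors and supports concerned.

### A. Preparation

Let $\mathbf X$ be an $M\times K$ random sign matrix, and let $\mathbf a$ denote a row of random signs. We use four standard facts.

- **(F1)** The singular values of an $M\times k$ sign matrix, $k\le M$, are within $C\sqrt k+t$ of $\sqrt M$, except with probability $2e^{-ct^2}$ [7].
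- **(F2)** A convex 1-Lipschitz function of independent signs is within $t$ of its median, except with probability $4e^{-ct^2}$ [8].
- **(F3)** For an orthogonal projection $\mathbf Q$ of rank $r$ and a sign vector $\boldsymbol\xi$, $\mathbb P(\|\mathbf Q\boldsymbol\xi\|^2\le r/2)\le2e^{-cr}$ [9].
- **(F4)** The extreme singular values of $\mathbf X/\sqrt M$ tend to $1\pm\gamma^{-1/2}$, and the Marchenko–Pastur law holds [10]. Consequently, with high probability, $\sum s_i^{-2}=1/(\gamma-1)+o(1)$ and $\prod s_i^2=e^{o(K)}M!/m!$.

Fix $\kappa>0$ with $3\kappa\le1-\gamma^{-1/2}$, and put $\bar s_i=\max(s_i,\kappa\sqrt M)$.

**Lemma 1** (Bulk of the spectrum)**.** *There is an event $\mathcal B$ with $\mathbb P(\mathcal B^c)\le e^{-cK\ell^2}$ on which*

(a) *$s_1\le\ell\sqrt M$;*

(b) *at most $K^{2/3}$ singular values are below $\kappa\sqrt M$;*

(c) *$\sum\bar s_i^{-2}=1/(\gamma-1)+o(1)$ and $\prod\bar s_i^2=e^{o(K)}M!/m!$;*

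(d) *at most $\ell^5$ singular values satisfy $s_i^2\le m/\ell^3$.*

*Proof.* Part (a) follows from (F1).

For (b) and (c) we use the method of [11]. If $f$ is convex, nondecreasing and $C$-Lipschitz on $[0,\infty)$, then $\sum f(s_i/\sqrt M)$ is convex and $C$-Lipschitz in the entries of $\mathbf X$. Each of
$$(2\kappa-s)_+,\qquad\max(s,\kappa)^{-2},\qquad\log\max(s,\kappa)$$
is a difference of two such functions, because its derivative has bounded variation. By (F2), each corresponding sum is within $K^{3/5}$ of a deterministic number, except with probability $e^{-cK^{6/5}}$. Fact (F4) identifies these numbers. The first sum vanishes with high probability, so its deterministic number is at most $K^{3/5}$, which gives (b). The other two give (c).

For (d), let $j=\lceil\ell^2\rceil$ and split the columns into $j$ blocks $S$ of size at most $2K/\ell^2$. For each block choose a rank-$m$ orthogonal projection $\mathbf Q_S$ that annihilates the other columns and depends only on them. Then
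$$\|\mathbf{Xx}\|^2\ge\frac1j\sum_S\|\mathbf Q_S\mathbf X_S\mathbf x_S\|^2.$$

Suppose that $\mathbf Q_S\mathbf X_S$ has $j$ singular values at most $\sqrt m/2$. On (a), some member $\mathbf V$ of a fixed Frobenius $1/K$-net of orthonormal $j$-frames then satisfies $\|\mathbf Q_S\mathbf X_S\mathbf V\|_F^2\le jm/2$. The net has size $e^{O(jK/\ell)}$, and by (F3) each member does so with probability at most $2e^{-cjm}$. Thus, outside probability $e^{-cK\ell^2}$, fewer than $j^2$ eigenvalues of $\mathbf X^{\mathsf T}\mathbf X$ are at most $m/(4j)$. ∎

Let $\mu$ be Lebesgue measure on $\mathbb R^K$, normalized so that the unit ball has measure one. Let $\mathbf P$ project onto the right singular vectors with $s_i<\kappa\sqrt M$. Define
$$w_\varepsilon(\mathbf x)=e^{-\|\mathbf{Xx}\|^2/2\varepsilon^2},\qquad q(\mathbf x)=\|\mathbf{XPx}\|^2,\qquad v(\varepsilon)=\varepsilon^K\binom MK^{-1/2},$$
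$$U_\varepsilon=\{\mathbf u:\|\mathbf u\|\le2\varepsilon/\kappa,\ \|\mathbf{Xu}\|\le2\varepsilon\sqrt M\}.$$

**Lemma 2** (Volume on one support)**.** *Let $K^{-C}\le\varepsilon\le1$. On $\mathcal B$, for every $\mathbf x_0$ and every measurable $H\subset\{\|\mathbf x\|\le2\}$,*
$$\int_{\mathbf x_0+U_\varepsilon}w_\varepsilon\,d\mu\ge e^{-o(K)}v(\varepsilon)w_\varepsilon(\mathbf x_0),\qquad\int_Hw_\varepsilon\,d\mu\le e^{o(K)}v(\varepsilon)e^{-\inf_Hq/2\varepsilon^2}.$$

*Proof.* Use the right singular vectors as coordinates. The unit ball has volume $e^{o(K)}(2\pi)^{K/2}/\sqrt{K!}$, so Lemma 1(c) gives
$$\int e^{-\sum\bar s_i^2u_i^2/2\varepsilon^2}\,d\mu=e^{o(K)}v(\varepsilon).$$
By Markov's inequality, at least half of this integral comes from the ellipsoid $\sum\bar s_i^2u_i^2\le2K\varepsilon^2$, which lies in $U_\varepsilon$. The first bound now follows from
$$w_\varepsilon(\mathbf x_0+\mathbf u)+w_\varepsilon(\mathbf x_0-\mathbf u)\ge2w_\varepsilon(\mathbf x_0)w_\varepsilon(\mathbf u).$$

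For the second bound, replace $q$ by its infimum. Integrate the coordinates in the range of $\mathbf P$ over $[-2,2]$ and the others over $\mathbb R$. There are at most $K^{2/3}$ of the former, and each changes the displayed integral by a factor $K^{O(1)}$. ∎

The scale $\varepsilon_*$ may be far below $K^{-1/2}$, so we must exclude vectors for which $\mathbf a\cdot\mathbf x$ has lattice structure. The next definition and Lemma 4 adapt the least common denominator method of Rudelson and Vershynin [12].

**Definition 1** (Regular vector)**.** *For a unit vector $\mathbf x$, let $I=\{i:|x_i|\le\ell/\sqrt K\}$. Call $\mathbf x$ spread if $\|\mathbf x_I\|\ge1/(4\ell)$. Call it $t$-regular if it is spread and*

$$\prod_{i\in I}|\cos\theta x_i|\le e^{-\theta^2/32\ell^2}+e^{-\ell^2}\qquad(|\theta|\le t). \tag{9}$$

*Regular means $D$-regular, where $D=\ell^2/\varepsilon_*$. These terms apply to any nonzero vector after normalization.*

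Since $|\cos u|\le e^{-\operatorname{dist}(u,\pi\mathbb Z)^2/2}$, every spread vector is $(\sqrt K/\ell)$-regular. We repeatedly use the identity

$$e^{-u^2/2\varepsilon^2}=\frac\varepsilon{\sqrt{2\pi}}\int e^{-\varepsilon^2\theta^2/2}e^{\mathrm i\theta u}\,d\theta. \tag{10}$$

**Lemma 3** (Local Gaussian approximation)**.** *Let $\mathbf x$ be a $t$-regular unit vector and let $\max(\ell/t,K^{-C})\le\varepsilon\le1$. Put $J=\{i:|x_i|\le K^{-1/20}\}$ and $\tau^2=\|\mathbf x_J\|^2+\varepsilon^2$. Uniformly in $y\in\mathbb R$,*

$$\mathbb E\,e^{-(\mathbf a_J\cdot\mathbf x_J+y)^2/2\varepsilon^2}=\varepsilon\big(\tau^{-1}e^{-y^2/2\tau^2}+O(K^{-1/20})\big). \tag{11}$$

*In particular, $\mathbb P(\|\mathbf{Xx}\|\le\varepsilon\sqrt M)\le(9\ell\varepsilon)^M$.*

*Proof.* Apply (10), and compare $\prod_J\cos\theta x_i$ with $e^{-\theta^2\|\mathbf x_J\|^2/2}$. For $|\theta|\le\ell^3$ they differ by $O(\theta^4K^{-1/10})$. For $\ell^3<|\theta|\le t$ both are $O(e^{-\ell^2})$, since $I\subset J$. The range $|\theta|>t$ contributes $O(e^{-\ell^2/2})$ to (10). This proves (11).

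Now condition on the columns outside $J$ and use $\tau\ge1/(4\ell)$. This gives $\mathbb Ew_\varepsilon(\mathbf x)\le(5\ell\varepsilon)^M$, and Markov's inequality finishes the proof. ∎

**Lemma 4** (Exclusion of lattice structure)**.** *Let $\mathcal R$ be the event that every spread $\mathbf x$ with $\|\mathbf{Xx}\|\le\ell^3\varepsilon_*\sqrt M\|\mathbf x\|$ is regular. Then*
$$\mathbb P(\mathcal B\setminus\mathcal R)\le(C\ell^7/\sqrt K)^M\le(C/\ell)^ML^{-K}.$$

*Proof.* For a spread unit vector $\mathbf x$ that is not regular, let $\theta\in[\sqrt K/\ell,D)$ be the largest value for which it is $\theta$-regular. Equality holds in (9) at $\theta$. Hence $\|\theta\mathbf x_I-\pi\mathbf z\|\le\sqrt2\,\ell$ for some $\mathbf z\in\mathbb Z^I$, and in particular $\|\mathbf z\|\le\theta$.

Label $\mathbf x$ by $I$, by $\mathbf z$, and by the rounding of $\theta\mathbf x_{I^c}$ to multiples of $1/K$. As $|I^c|\le K/\ell^2$ and $D\le K^C$, there are at most $C^K$ choices for $I$ and the rounding. For each label that occurs, fix one representative $\mathbf x'$, with its own value $\theta'$. Any $\mathbf x$ with that label satisfies $\|\theta\mathbf x-\theta'\mathbf x'\|\le3\ell$.

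On $\mathcal B\setminus\mathcal R$, some representative therefore satisfies
$$\theta'\|\mathbf{Xx}'\|\le(D\ell^3\varepsilon_*+3\ell^2)\sqrt M\le2\ell^5\sqrt M.$$
By Lemma 3, a given representative does so with probability at most $(C\ell^6/\theta')^M$, where $\theta'\ge\max(\sqrt K/\ell,\|\mathbf z\|)$. At most $(C2^j)^K$ integer vectors have norm at most $2^j\sqrt K$. Summing over dyadic shells gives the first bound, because $M>K$. The second bound follows from (4). ∎

### B. Lower Bound

We show that a bad support exists. Fix $\delta\in(0,1/2)$ and put
$$\varepsilon=e^\delta\varepsilon_*,\qquad\Lambda=\log L,\qquad B=\Lambda^{1/10},\qquad k=\lceil K/\Lambda^2\rceil.$$
Let $G\subset\mathbb R^K$ consist of the vectors with $|\|\mathbf x\|-1|\le B^{-1/2}$ and $B^{-1}\le\sqrt K|x_i|\le B$ for all $i$, such that

$$\prod_{i\in S}|\cos\theta x_i|\le e^{-\theta^2\|\mathbf x_S\|^2/2}+e^{-\ell^2}\qquad(|S|\ge k,\ |\theta|\le2D). \tag{12}$$

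The set $G$ is invariant under signed permutations, and its members are regular.

**Lemma 5** (Test vectors)**.** *$\mu(G)=e^{o(K)}$.*

*Proof.* Let the $\sqrt Kx_i$ be independent standard Gaussians, conditioned to have modulus in $[B^{-1},B]$. On $G$, their joint density with respect to $\mu$ is $e^{o(K)}$. It suffices to show that $\mathbf x\in G$ with high probability. The norm condition follows from Chebyshev's inequality, and (12) is automatic for $|\theta|\le\sqrt K/B$.

For a fixed $\theta\ge\sqrt K/B$, each $\theta x_i$ lies within $2K^{-1/4}$ of $\pi\mathbb Z$ with probability $O(BK^{-1/4})$. This happens for at least $k/2$ indices with probability at most $(CB\Lambda^2K^{-1/4})^{k/2}\le e^{-k}$. Take a union bound over a grid of unit spacing in $[\sqrt K/B,2D]$. Then, for every $\theta$ in that interval, fewer than $k/2$ of the $\theta x_i$ are within $K^{-1/4}$ of $\pi\mathbb Z$. The product in (12) is thus at most $e^{-k/(4\sqrt K)}\le e^{-\ell^2}$. ∎

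By Lemma 3, $p(\mathbf x):=\mathbb Ee^{-(\mathbf a\cdot\mathbf x)^2/2\varepsilon^2}=(1+o(1))\varepsilon$ on $G$. Hence

$$Z:=\int_Gw_\varepsilon\,d\mu\qquad\text{satisfies}\qquad\mathbb EZ=e^{o(K)}\varepsilon^M. \tag{13}$$

Let $\widetilde Z$ be zero outside $\mathcal B$. On $\mathcal B$, let it be the same integral restricted to

$$\|\mathbf{Xx}\|\le2\varepsilon\sqrt M,\qquad|q(\mathbf x)-m\varepsilon^2|\le\delta m\varepsilon^2. \tag{14}$$

The first condition implies $\|\mathbf x-\mathbf{Px}\|\le2\varepsilon/\kappa$.

**Lemma 6** (Truncation)**.** *$\mathbb E\widetilde Z=(1-o(1))\mathbb EZ$.*

*Proof.* By (13), it suffices to bound each discarded contribution by $e^{-c_\delta K}\varepsilon^M$ for some $c_\delta>0$. Three are immediate.

- The event $\mathcal B^c$ contributes at most $\mu(G)e^{-cK\ell^2}$.
- By Lemmas 2 and 4, $\mathcal B\setminus\mathcal R$ contributes at most $e^{o(K)}\varepsilon^K(C/\ell)^ML^{-K}\le(C'/\ell)^M\varepsilon^M$.
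- Where $\|\mathbf{Xx}\|>2\varepsilon\sqrt M$, we have $w_\varepsilon\le e^{-3M/2}w_{2\varepsilon}$. These vectors contribute at most $e^{o(K)}(2e^{-3/2}\varepsilon)^M$.

It remains to treat, on $\mathcal B\cap\mathcal R$ and for $\rho=1\pm\delta$, the set
$$H=\{\mathbf x\in G:\|\mathbf{Xx}\|\le2\varepsilon\sqrt M,\ (\rho-1)(q(\mathbf x)-\rho m\varepsilon^2)>0\}.$$
We compare it with an integral at the scale $\varepsilon'=\sqrt\rho\,\varepsilon$.

Every vector within $6\varepsilon/\kappa$ of $G$ has $\|\mathbf x_I\|=1-o(1)$ after normalization. Indeed, each of its coordinates outside $I$ is at least twice as large as the corresponding coordinate of the nearby point of $G$. Let $G'$ be the set of regular vectors in this neighborhood, and put $W'=\int_{G'}w_{\varepsilon'}\,d\mu$. Lemma 3 gives
$$\mathbb EW'\le e^{o(K)}\rho^{M/2}\varepsilon^M.$$

If $H$ is nonempty, choose $\mathbf x_1\in H$ with $q(\mathbf x_1)\le\inf_Hq+\varepsilon^2$. The vectors in $\mathbf{Px}_1+U_{\varepsilon'}$ lie in the neighborhood above and satisfy $\|\mathbf{Xx}\|\le6\varepsilon\sqrt M$. By $\mathcal R$, they belong to $G'$. The two bounds of Lemma 2 now give
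$$\int_Hw_\varepsilon\,d\mu\le e^{o(K)}\rho^{-K/2}e^{-(\rho-1)q(\mathbf x_1)/2\rho\varepsilon^2}\,W'\le e^{o(K)}\rho^{-K/2}e^{-(\rho-1)m/2}\,W'.$$
The expected contribution is at most $e^{o(K)}(\rho e^{1-\rho})^{m/2}\varepsilon^M$, and $\rho e^{1-\rho}<1$. ∎

Write $Z_\Omega$ and $\widetilde Z_\Omega$ for these variables when $\mathbf X=\mathbf A_\Omega$.

**Lemma 7** (Pairs of supports)**.** *Let $S=\Omega\cap\Omega'$. Then*
$$\frac{\mathbb EZ_\Omega Z_{\Omega'}}{(\mathbb EZ)^2}\le\begin{cases}\Lambda^{2M}&\text{if }|S|\le K-k,\\1+o(1)&\text{if }|S|\le K/\sqrt\Lambda.\end{cases}$$

*Proof.* For test vectors $\mathbf x,\mathbf x'$ placed on $\Omega,\Omega'$, put
$$p(\mathbf x,\mathbf x')=\mathbb E\,e^{-((\mathbf a\cdot\mathbf x)^2+(\mathbf a\cdot\mathbf x')^2)/2\varepsilon^2}.$$
Then $\mathbb EZ_\Omega Z_{\Omega'}=\iint p(\mathbf x,\mathbf x')^M\,d\mu\,d\mu$.

In the first case, $\|\mathbf x'_{\Omega'\setminus\Omega}\|\ge1/(B\Lambda)$. Condition on $\mathbf a_\Omega$ and apply (10) and (12). This gives
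$$p(\mathbf x,\mathbf x')\le2B\Lambda\varepsilon\,p(\mathbf x)\le\Lambda^2p(\mathbf x)p(\mathbf x').$$

In the second case, put $r=\mathbf x\cdot\mathbf x'$ and $\nu=\sum_S(x_ix_i')^2\le B^4|S|/K^2=o(1/K)$. Define
$$F=\prod_{\Omega\setminus S}\cos\theta x_i\prod_{\Omega'\setminus S}\cos\theta'x_i',\qquad f(\lambda)=\prod_S(c_i+\lambda d_i),$$
where $c_i=\cos\theta x_i\cos\theta'x_i'$ and $d_i=\sin\theta x_i\sin\theta'x_i'$. Note that $|f|\le1$ on $[-1,1]$. By (10) and the symmetry $\theta'\mapsto-\theta'$,
$$p(\mathbf x,\mathbf x')-p(\mathbf x)p(\mathbf x')=\frac{\varepsilon^2}{2\pi}\iint e^{-\varepsilon^2(\theta^2+\theta'^2)/2}F\cdot\Big(\frac{f(1)+f(-1)}2-f(0)\Big)d\theta\,d\theta'.$$

Both vectors have squared norm at least $1/2$ outside $S$. By (12) and the Gaussian tail beyond $2D$, the region outside the square $|\theta|,|\theta'|\le\ell^2$ contributes $O(e^{-\ell^2})$. Inside the square, $|F|\le e^{-(\theta^2+\theta'^2)/4}+3e^{-\ell^2}$, and for $|\lambda|\le1$,
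$$b_i:=\frac{d_i}{c_i+\lambda d_i}=\theta\theta'x_ix_i'+O(\ell^C/K^2).$$
Since $f''=f\cdot\big((\sum b_i)^2-\sum b_i^2\big)$, we get $|f''|\le2(\theta\theta')^2(r^2+\nu)+O(\ell^C/K^2)$. Therefore
$$p(\mathbf x,\mathbf x')^M\le p(\mathbf x)^Mp(\mathbf x')^Me^{CMr^2+o(1)}.$$

Finally, average over the signs of the coordinates of $\mathbf x'$. This preserves $G$ and $p(\mathbf x')$, and makes $r$ a Rademacher sum of variance $\nu$. The average of $e^{CMr^2}$ is at most $(1-2CM\nu)^{-1/2}=1+o(1)$. ∎

**Lemma 8** (A bad support exists)**.** *With high probability, $s_*^2\le(1+o(1))m\varepsilon_*^2$.*

*Proof.* Let $Y=\sum_\Omega\widetilde Z_\Omega$. By Lemma 6, $\mathbb EY=(1-o(1))\binom NK\mathbb EZ$. Split $\mathbb EY^2/(\mathbb EY)^2$ according to the overlap of the two supports.

*Overlap at most $K/\sqrt\Lambda$.* These pairs contribute at most $1+o(1)$, by Lemma 7.

*Overlap between $K/\sqrt\Lambda$ and $K-k$.* The fraction of pairs with overlap at least $u$ is at most $2^KL^{-u}$. By Lemma 7, the contribution is $O(2^Ke^{-K\sqrt\Lambda}\Lambda^{2M})=o(1)$.

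*Overlap above $K-k$.* Each support has at most $K\binom Kk\binom Nk=e^{o(K)}$ such neighbors. Lemma 2, together with (8), (13) and (14), gives the deterministic bound
$$\widetilde Z_{\Omega'}\le e^{o(K)}v(\varepsilon)e^{-(1-\delta)m/2}=e^{o(K)-\delta m/2}\,\mathbb EY.$$
These pairs therefore contribute $o(1)$.

By Chebyshev's inequality, $Y>0$ with high probability. Some test vector then satisfies (14), so $\|\mathbf{Px}\|=1+o(1)$ and $\|\mathbf{XPx}\|^2\le(1+\delta)e^{2\delta}m\varepsilon_*^2$. As $\delta$ is arbitrary, the lemma follows. ∎

### C. Upper Bound

Let $\mathcal A$ be the event that

(i) $\mathcal B\cap\mathcal R$ holds for every $\mathbf A_\Omega$;

(ii) $\|\mathbf{Ax}\|\ge\frac12\sqrt M\|\mathbf x\|$ for all $\mathbf x$ with at most $K/\ell^2$ nonzero entries;

(iii) each of the $N^4$ averages $M^{-1}\sum_iA_{ij_1}A_{ij_2}A_{ij_3}A_{ij_4}$ is within $K^{-1/3}$ of its mean.

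This event has high probability, by union bounds using Lemmas 1 and 4, (F1), and Hoeffding's inequality.

On $\mathcal A$, a $K$-sparse unit vector that is not spread satisfies $\|\mathbf{Ax}\|\ge\|\mathbf A_{I^c}\mathbf x_{I^c}\|-\|\mathbf A_I\mathbf x_I\|>\sqrt M/8$. Hence, for nonzero $K$-sparse vectors,

$$\|\mathbf{Ax}\|\le\min(1/8,\ell^3\varepsilon_*)\sqrt M\|\mathbf x\|\quad\Longrightarrow\quad\mathbf x\text{ is regular}. \tag{15}$$

A regular vector may still have a few large coordinates, which can make $\mathbb Ew_\varepsilon(\mathbf x)$ exponentially larger than its Gaussian value. Condition (iii) removes this effect.

**Lemma 9** (First moment)**.** *Let $\mathbf X=\mathbf A_\Omega$ and $\varepsilon\asymp\varepsilon_*$. If $\mathbf x$ is regular and $\|\mathbf x\|=1+o(1)$, then $\mathbb E[w_\varepsilon(\mathbf x)\mathbf 1_{\mathcal A}]\le e^{o(K)}\varepsilon^M$.*

*Proof.* Rescale so that $\|\mathbf x\|=1$, and take $J,\tau$ from Lemma 3. Put $\mathbf h=\mathbf x_{J^c}$ and $\mathbf g=\mathbf X_{J^c}\mathbf h$. Since $|J^c|\le K^{1/10}$, condition (iii) gives
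$$\frac1M\sum g_i^2=(1+o(1))\|\mathbf h\|^2,\qquad\frac1M\sum g_i^4\le4\|\mathbf h\|^4.$$
Using $\min(g^2,b)\ge g^2-g^4/b$ and $\|\mathbf h\|^2\ge1-\tau^2$, we obtain

$$\frac1M\sum_i\min(g_i^2,\ell^{1/4})\ge(1-o(1))(1-\tau^2). \tag{16}$$

Replace $\mathcal A$ by the larger event (16), which depends only on $\mathbf X_{J^c}$, and condition on those columns. Let $\omega=\min(\tau^{-2},\ell^{1/4})$. Since $e^{\sqrt\ell}K^{-1/20}\to0$, equation (11) bounds the factor from row $i$ by
$$(1+o(1))\frac\varepsilon\tau\exp\Big(-\frac\omega2\min(g_i^2,\ell^{1/4})\Big).$$
By (16), it suffices to show that
$$\log\tau^{-2}-(1-o(1))\,\omega(1-\tau^2)\le o(1).$$
If $\omega=\tau^{-2}$, this follows from $\sup_{\omega>0}\{\log\omega-\beta(\omega-1)\}=\beta-1-\log\beta$, with $\beta\to1$. Otherwise $1/(4\ell)\le\tau<\ell^{-1/8}$, and the left side is at most $2\log(4\ell)-\ell^{1/4}/2<0$. ∎

**Lemma 10** (No support is worse)**.** *With high probability, $s_*^2\ge(1-o(1))m\varepsilon_*^2$.*

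*Proof.* Fix $\delta\in(0,1)$ and now put $\varepsilon=(1-\delta)\varepsilon_*$. Let $W$ be the sum over all supports of $\int w_\varepsilon\,d\mu$, taken over the regular vectors with $|\|\mathbf x\|-1|\le2\varepsilon/\kappa$. By Lemma 9,
$$\mathbb E[W\mathbf 1_{\mathcal A}]\le e^{o(K)}\binom NK\varepsilon^M.$$

Suppose that $\mathcal A$ holds and $s_*^2\le m\varepsilon^2$, with minimizing unit vector $\mathbf x_0$. By (15), all of $\mathbf x_0+U_\varepsilon$ is regular. Lemma 2 then gives $W\ge e^{-o(K)}v(\varepsilon)e^{-m/2}$. By Markov's inequality and (8), this has probability at most $e^{o(K)}(1-\delta)^m$. ∎

It remains to show that no support has two comparably bad directions.

**Lemma 11** (Second smallest singular value)**.** *If $\varepsilon_*\le K^{-1/4}$, then with high probability $s_{K-1}(\mathbf A_\Omega)>\ell^3\varepsilon_*\sqrt M$ for every $\Omega$.*

*Proof.* Put $\varepsilon_1=\ell^3\varepsilon_*$ and $\varepsilon=\ell\varepsilon_1$. Consider the orthonormal 2-frames in $\mathbb R^K$ whose span contains only regular vectors, apart from zero. Within this set choose a Frobenius $\varepsilon_1$-net, of size at most $(C/\varepsilon_1)^{2K}$.

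If the claim fails on $\mathcal A$, then by (15) and Lemma 1(a), some $\Omega$ and some net point $\mathbf V$ satisfy $\|\mathbf A_\Omega\mathbf V\|_F\le2\varepsilon\sqrt M$. Apply (10) in two dimensions, using (9) along each ray. This gives
$$\mathbb E\,e^{-\|\mathbf V^{\mathsf T}\mathbf a\|^2/2\varepsilon^2}\le\frac{\varepsilon^2}{2\pi}\int_{\mathbb R^2}e^{-\|\boldsymbol\theta\|^2/32\ell^2}d\boldsymbol\theta+O(e^{-\ell^2/2})\le17\ell^2\varepsilon^2.$$
By Markov's inequality and a union bound, the failure probability on $\mathcal A$ is at most
$$(eL)^K(C/\varepsilon_1)^{2K}(C\ell^2\varepsilon_1)^{2M}=\ell^{O(K)}L^{-K}.$$
This tends to zero because $L\ge cK^{(\gamma-1)/4}$. ∎

### D. Proof of Proposition 1

Lemmas 8 and 10 give (6). By Lemma 1(b)–(d), on $\mathcal A$ every support satisfies
$$T(\Omega)=\frac1{\gamma-1}+o(1)+s_K^{-2}+O\big(\ell^5s_{K-1}^{-2}\big)+O\big(K^{2/3}\ell^3/m\big).$$
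The last term is $o(1)$. If $\varepsilon_*>K^{-1/4}$, then $s_{K-1}^2\ge s_*^2\ge c\sqrt K$, so the preceding term is also $o(1)$. Otherwise it is $O(\Delta/\ell)$, by Lemma 11. This proves (7), and (5) follows by maximizing over $\Omega$.

For every $N$ satisfying (4), Lemma 1(c) gives $\min_\Omega T\ge1/(\gamma-1)-o(1)$. If $L$ is bounded, add columns until $N=\lceil K\ell\rceil$. The maximum can only increase, and still $\Delta=o(1)$, so (5) holds in this case too. Finally, the case $N=K$ shows that a fixed support has gain $1/(\gamma-1)+o(1)$. This bounds the minimum from above. ∎

## IV. Numerical Illustration

We evaluate the limit formula in one case. No simulation is involved. Let $M=3K$ and $N/K^2\to\beta\in[0,\infty)$. Then (2) and (5) give, in probability,
$$\max_\Omega\mathrm{mse}_0(\Omega)\longrightarrow\Big(\frac12+\frac{3\sqrt3\,e^2}4\,\beta\Big)\Big(\frac1\eta+\frac1{\mathrm{MSNR}}\Big),$$
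for fixed $\eta$ and MSNR. The coefficient of $\beta$ is about $9.60$. Asymptotically, the worst support has twice the typical error at $N\approx0.052K^2$, and about twenty times the typical error at $N=K^2$. Dependent columns appear only near $N=K^{5/2}$.

## V. Related Work

The closest Bernoulli result is the independence threshold in [6]. Equation (6) quantifies that independence, with its leading constant, up to a factor $K^{o(1)}$ below the threshold.

For Gaussian matrices, Blanchard, Cartis and Tanner [13] bounded $s_*$ from below using the Wishart density and a union bound. Bah and Tanner [14] derived explicit bounds for large $N/M$. The value in (6) agrees with the large-$N/K$ limit of that union bound. Thus Bernoulli matrices attain the Gaussian bound, even below the Berry–Esseen scale.

Recent sharp results on extreme submatrices treat fixed sparsity [15], or square and nearly square submatrices of a matrix with bounded aspect ratio [16], [17]. We know of no earlier determination of $\max_\Omega T(\Omega)$. The usual estimate $T\le K/s_*^2$ loses a factor of order $K$ at and above our threshold.

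The same proof gives a uniform counterpart of the Gaussian formula in [3].

**Proposition 2** (Gaussian matrices)**.** *For standard Gaussian entries, Proposition 1 holds with (4) replaced by $K\le N\le K^{\alpha}$, for any fixed $\alpha$.*

*Proof.* Facts (F1)–(F4), and hence Lemmas 1 and 2, hold for Gaussian entries. Declare all nonzero vectors regular, and drop (12), (ii) and (iii). Lemma 4, which needed the precise form of (4), is then trivial.

For vectors $\mathbf x_1,\dots,\mathbf x_d$ with Gram matrix $\boldsymbol\Gamma$,
$$\mathbb E\,e^{-\sum_j(\mathbf a\cdot\mathbf x_j)^2/2\varepsilon^2}=\varepsilon^d\det(\varepsilon^2\mathbf I+\boldsymbol\Gamma)^{-1/2}.$$
This supplies (13) and the row estimates in Lemmas 6, 9 and 11. It also gives
$$\frac{p(\mathbf x,\mathbf x')}{p(\mathbf x)p(\mathbf x')}\le\Big(1-\frac{r^2}{\|\mathbf x\|^2\|\mathbf x'\|^2}\Big)^{-1/2}.$$
In the first case of Lemma 7, this is at most $\|\mathbf x'\|/\|\mathbf x'_{\Omega'\setminus\Omega}\|\le\Lambda^2$. In the second, it is $1+O(r^2)$. The rest is unchanged. ∎

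**Remark 3** (Other designs)**.** A standard packing argument, in the spirit of [18], limits what any matrix can achieve. Let $N=\lfloor K^\alpha\rfloor$ with $\alpha>1$, let all columns have norm at most $\sqrt M$, and put $j=\lfloor K/2\rfloor$.

At least half of the vectors with $j$ nonzero entries, each $\pm1$, satisfy $\|\mathbf{Ax}\|^2\le2jM$. A Hamming ball of radius $j/\ell$ contains at most $C^j$ of them. We can therefore select $(cL)^j$ such vectors at mutual Hamming distance above $j/\ell$. By comparing volumes, two of their images lie within $C\sqrt{jM}L^{-j/M}$ of each other. Hence
$$\max_\Omega T(\Omega)\ge cL^{1/\gamma}/(K\ell).$$
Every design thus needs $\gamma\ge\alpha-1$ for a bounded worst-case gain.

## VI. Conclusion

We determined the worst-case error of the oracle receiver for Bernoulli matrices of bounded redundancy. It is the sum of the typical error and an explicit term caused by one nearly annihilated direction. For $N=K^\alpha$, the threshold for uniform performance is $M=(2\alpha-1)K$, with no logarithmic factor. Two questions remain open: the behavior in the narrow window between (4) and the onset of dependent columns, and the best threshold for designed matrices, which lies between $(\alpha-1)K$ and $(2\alpha-1)K$.

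## References

[1] E. Candès and T. Tao. The Dantzig selector: statistical estimation when p is much larger than n. *Ann. Statist.*, 2007.

[2] M. Davenport, J. Laska, J. Treichler, and R. Baraniuk. The pros and cons of compressive sensing for wideband signal acquisition: noise folding versus dynamic range. *IEEE Trans. Signal Process.*, 2012.

[3] G. Coluccia, A. Roumy, and E. Magli. Exact performance analysis of the oracle receiver for compressed sensing reconstruction. *ICASSP*, 2014.

[4] R. Song, L. Chen, and Y. Gu. Performance estimation of sparse signal recovery under Bernoulli random projection with oracle information.

[5] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[6] A. Ferber, A. Sah, M. Sawhney, and Y. Zhu. Sparse recovery properties of discrete random matrices. arXiv:2203.06115.

[7] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

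[8] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*, 1995.

[9] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.*, 2013.

[10] Z. Bai and J. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*. Springer, 2010.

[11] A. Guionnet and O. Zeitouni. Concentration of the spectral measure for large matrices. *Electron. Commun. Probab.*, 2000.

[12] M. Rudelson and R. Vershynin. The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.*, 2008.

[13] J. Blanchard, C. Cartis, and J. Tanner. Compressed sensing: how sharp is the restricted isometry property? *SIAM Rev.*, 2011.

[14] B. Bah and J. Tanner. Bounds of restricted isometry constants in extreme asymptotics: formulae for Gaussian matrices. arXiv:1207.4883.

[15] Z. Dong, T. Jiang, T. Pham, and J. Yao. Extreme principal minors of Wishart and deformed GOE matrices. arXiv:2608.13154.

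[16] X. Yang, S. Wen, and Y. Shmalo. Extreme least singular values of random row submatrices with bounded-density subgaussian entries. arXiv:2608.07410.

[17] S. Wen, C. Häggblom, and X. Yang. Universality of smallest singular values of random row submatrices and phase retrieval problems. arXiv:2611.06736.

[18] K. Do Ba, P. Indyk, E. Price, and D. Woodruff. Lower bounds for sparse recovery. *SODA*, 2010.
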